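# Optimistic planning for nonlinear switched discrete-time systems: worst-case horizon and budget for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** OPmin is a tree search algorithm that stabilizes nonlinear switched systems under stabilizability and detectability assumptions, if its budget is large enough. When these assumptions hold with linear gains $a>1$ and $w\ge0$, respectively, the known sufficient budget is exponential in $w$. We show that this is unavoidable when only the first returned input is applied. We then select the number of applied inputs by an explicit rule. For $M$ modes and no discounting, a budget of order $M^{a}(1+w/a)^{a\ln M}$, polynomial in $w$, now ensures global exponential stability. We also prove semiglobal practical stability for nonlinear gains and discount factors near one, and near-optimality for linear gains. Two worst-case lower bounds, over a class that allows discontinuous dynamics, complete these results. For $M\ge3$ and normalized gains, our undiscounted horizon for global stability is exactly the smallest achievable by any deterministic controller. For $M\ge2$ and linear gains, the logarithm of our budget is asymptotically optimal as $a\to\infty$, uniformly in $w$, even among randomized controllers with unlimited memory.

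## I. Introduction

Optimistic planning [9] controls a system with finitely many inputs by growing a tree of predicted states, most promising leaf first. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [3] adapted it to unbounded and undiscounted costs, under the name OPmin. They proved that its receding-horizon implementation is semiglobally practically stabilizing under the assumptions of Grimm et al. [7], if the budget is large and the discount factor $\gamma$ is close to one [3, Theorem 2]. Their analysis builds on [4] and is continued in [5].

The required budget is very large. Suppose that the optimal cost is at most $a\sigma$ and that the storage function describing detectability is at most $w\sigma$, where $\sigma$ measures the state. Then [3, Corollary 2] asks for $\gamma>1-1/(a+w)$ and for a horizon of at least about $(a+w)\ln(a(a+w))$. The budget is exponential in this horizon.

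Sharper horizons are known in model predictive control. For detectable costs, the best that we know of is due to Köhler, Zeilinger and Grüne [11], whose explicit bound is about $(a+w)\ln a$. For positive definite costs, where $w=0$, Grüne et al. [8] showed that applying several inputs per optimization gives horizons linear in $a$. Recent results for discounted positive definite costs are in [6], [12]. These works analyze given schemes, and leave open how much computation stabilization itself requires.

We address this question for the class of systems of [3]. We keep OPmin unchanged, and only choose how many of the returned inputs to apply. We obtain the stability property of [3, Theorem 2] with a horizon given by a scalar recursion (Theorem 1). For linear gains with $a>1$, and $\gamma=1$, this horizon is about

$$a\big(1+\ln(1+w/a)\big).$$

It is logarithmic in $w$, whereas the bounds of [3], [11] are at least linear. For linear gains we also cover every $\gamma>1-1/a$ (Theorem 2), and we retain exponential convergence of the running cost to the optimum (Theorem 5).

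We then prove converse results. With at least three modes, no deterministic controller with a shorter horizon globally stabilizes the whole class (Theorem 3). With linear gains and large $a$, no controller can reduce the leading term in the logarithm of the budget, even with randomization and memory (Theorem 4).

Choosing the number of applied inputs online is an established idea [1], [2], [13]. So are adding a storage function to a cost to form a Lyapunov function [7], and hiding a good path in a tree to obtain planning lower bounds [9], [10]. Our contributions are the particular rule, the logarithmic dependence on $w$, and the matching closed-loop lower bounds. The rule has a price: it uses $\sigma$ and the gains, and it runs in open loop between calls. Remark 2 gives a static feedback with the same order of horizon for linear gains.

Section II sets up the problem and Section III describes the controller. Section IV contains the results, which Section V evaluates on an example. The longer proofs are in the appendix.

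**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We write $\mathbb I$ for the identity on $\mathbb R_{\ge0}$, $g^{(k)}$ for the $k$-fold composition of $g$, $|\cdot|$ for the Euclidean norm, and $[s]_+=\max\{s,0\}$. A finite input sequence is also called a word, and $vu$ is the concatenation of $v$ and $u$. Empty sums are zero.

## II. Problem Statement

We study the system

$$x_{k+1}=f_{u_k}(x_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U=\{1,\dots,M\},\quad M\ge2, \tag{1}$$

with stage costs $\ell_u:\mathbb R^n\to\mathbb R_{\ge0}$. As in [3], no regularity is imposed on $f_u$ or $\ell_u$. For $\gamma\in(0,1]$, a horizon $d\in\mathbb Z_{\ge0}\cup\{\infty\}$ and $x_0=x$, let

$$J_{\gamma,d}(x,\mathbf u)=\sum_{k=0}^{d}\gamma^k\ell_{u_k}(x_k),\qquad V_{\gamma,d}(x)=\min_{\mathbf u}J_{\gamma,d}(x,\mathbf u).$$

The minimum is attained also for $d=\infty$, since the cost is lower semicontinuous on the compact space of input sequences. Note that $V_{\gamma,d}\le V_{\gamma,\infty}\le V_{1,\infty}$.

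We seek a controller that stabilizes (1) with as little computation as possible, and whose cost approaches $V_{\gamma,\infty}$ when more computation is available.

## III. OPmin with a selected number of inputs

### A. Main idea

Our Lyapunov function contains the storage function, which the controller does not know. Its increment up to a predicted state can nevertheless be bounded in two ways. One bound is useful when $\sigma$ is small at that state. The other is useful when much storage has been dissipated on the way there.

If neither bound gives a decrease, then $\sigma$ must eventually grow geometrically along the prediction. Detectability limits the sum of $\sigma$, so this can only last for a time logarithmic in $w$.

### B. Algorithm

Given a state and a budget $B$, OPmin performs $B+1$ expansions, starting with the root. Each expansion takes a leaf of least accumulated discounted cost and adds its $M$ children. The output is the input sequence of the first node expanded at the greatest expanded depth. Let

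$$B(d)=\frac{M^{d+1}-1}{M-1}.$$

**Proposition 1** ([3, Propositions 1 and 2]). *If $B\ge B(\bar d)$, then OPmin called at $x$ returns a minimizer of $J_{\gamma,d}(x,\cdot)$ for some finite $d\ge\bar d$.* □

Our controller uses functions $\sigma,\alpha_\gamma,\nu,\mu$, which are specified in Section IV-A.

> **Algorithm 1.** Parameters: an integer $\bar d\ge1$ and a budget $B\ge B(\bar d)$.
>
> 1. Call OPmin at the current state $x_0$. Denote its inputs by $u_j$ and the predicted states by $x_j$, and put $s_j=\sigma(x_j)$.
> 2. Set $T_0=0$ and, for $k=1,\dots,\bar d$,
> $$T_k=\sum_{j=1}^k\alpha_\gamma(s_j),\qquad D_k=\min\{\nu(s_k)-T_{k-1},\ \mu(s_k)-T_{\bar d}\}.$$
> 3. Take any $m\in\{1,\dots,\bar d\}$ that minimizes $D_m$.
> 4. Apply $u_0,\dots,u_{m-1}$ and return to step 1.

Steps 2 and 3 need no further expansion. We write $\phi(k,x)$ for any resulting solution from $x$. Our guarantees use OPmin only through Proposition 1, so they also hold if step 1 minimizes $J_{\gamma,\bar d}$ directly.

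## IV. Main results

### A. Assumptions

We work under the hypothesis of [3].

**Assumption 1.** There are continuous $\sigma,W:\mathbb R^n\to\mathbb R_{\ge0}$, functions $\alpha_W,\bar\alpha_V\in\mathcal K_\infty$, and a continuous non-decreasing $\bar\alpha_W$ with $\bar\alpha_W(0)=0$, such that for all $x$ and $u$,

$$V_{1,\infty}(x)\le\bar\alpha_V(\sigma(x)),\qquad W(x)\le\bar\alpha_W(\sigma(x)), \tag{2}$$

$$W(f_u(x))-W(x)\le-\alpha_W(\sigma(x))+\ell_u(x). \tag{3}$$

Throughout, the gains are *normalized*, meaning that $\nu:=\bar\alpha_V-\alpha_W\in\mathcal K_\infty$. This can always be arranged by adding $\alpha_W$ to $\bar\alpha_V$. Our optimality statements refer to the class defined by the normalized gains. We set

$$\mu=\nu+\bar\alpha_W,\qquad \alpha_\gamma=\alpha_W-(1-\gamma)\bar\alpha_V,\qquad \Phi=W+\nu\circ\sigma .$$

Thus $\nu\circ\sigma\le\Phi\le\mu\circ\sigma$. Some results concern linear gains.

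**Assumption 2.** Assumption 1 holds with $\alpha_W=\mathbb I$, $\bar\alpha_V=a\mathbb I$ and $\bar\alpha_W=w\mathbb I$, where $a>1$ and $w\ge0$.

The conditions of [3, Corollary 2] take this form after rescaling $\sigma$. In the notation used there, $w=\bar a_W/a_W$ and $a=\bar a_V/a_W$, with $a$ increased above one if necessary.

### B. Relationship between $\Phi$ and the predicted trajectory

**Proposition 2.** *Under Assumption 1, every call in Algorithm 1 satisfies*

$$T_{\bar d}-T_i\le\Phi(x_i),\qquad 0\le i\le\bar d, \tag{4}$$

$$\Phi(x_k)\le\Phi(x_0)+D_k,\qquad 1\le k\le\bar d. \tag{5}$$

*Proof.* Let $d\ge\bar d$ be the returned horizon. Put $R_j=V_{\gamma,d-j}(x_j)\le\bar\alpha_V(s_j)$ for $j\le d$, and $R_{d+1}=0$. Tails of optimal sequences are optimal, so $\ell_{u_j}(x_j)=R_j-\gamma R_{j+1}$. For $0\le i<k\le\bar d+1$, it follows that

$$\sum_{j=i}^{k-1}\ell_{u_j}(x_j)=R_i+(1-\gamma)\sum_{j=i+1}^{k-1}R_j-\gamma R_k\le\bar\alpha_V(s_i)+(1-\gamma)\sum_{j=i+1}^{k-1}\bar\alpha_V(s_j).$$

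Summing (3) over the same indices gives

$$W(x_k)\le\Phi(x_i)-(T_{k-1}-T_i).$$

The choice $k=\bar d+1$ proves (4), as $W\ge0$. The choice $i=0$ gives $\Phi(x_k)\le\Phi(x_0)+\nu(s_k)-T_{k-1}$. Finally, (4) with $i=0$ gives $\Phi(x_k)\le\mu(s_k)\le\Phi(x_0)+\mu(s_k)-T_{\bar d}$. ∎

The slowest growth of $T_k$ that prevents a decrease in (5), when $\gamma=1$ and $T_{\bar d}=r>0$, is described by

$$\tau_0(r)=0,\qquad \tau_k(r)=\tau_{k-1}(r)+\alpha_W\big(\max\{\mu^{-1}(r),\,\nu^{-1}(\tau_{k-1}(r))\}\big). \tag{6}$$

We define the *critical horizon*

$$d^*(r)=\min\{d:\tau_d(r)>r\}.$$

Each increment in (6) is at least $\alpha_W(\mu^{-1}(r))$. Hence $d^*$ is bounded on compact subsets of $(0,\infty)$.

For linear gains the recursion can be solved. Given $c\ge b>0$, let

$$t_0=0,\qquad t_k=t_{k-1}+\max\{1,t_{k-1}/b\},\qquad N(b,c)=\min\{d:t_d>c\}.$$

With $n_b=\lfloor b\rfloor+1$, we have

$$t_k=k\quad(k\le n_b),\qquad t_k=n_b(1+1/b)^{k-n_b}\quad(k\ge n_b). \tag{7}$$

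In particular $N(b,c)\ge n_b$. Also, $t_k\le be^{k/b-1}$ for all $k$, and $t_k>be^{(k-n_b)/(b+1)}$ for $k\ge n_b$. Therefore

$$b\big(1+\ln(c/b)\big)<N(b,c)<(b+1)\big(1+\ln(c/b)\big)+1. \tag{8}$$

Under Assumption 2, taking $b=a-1$ and $c=a+w-1$ gives $\tau_k(r)=rt_k/c$. Thus $d^*(r)=N(a-1,a+w-1)$ for every $r$.

### C. Stability

Let $\chi=\mu\circ\alpha_W^{-1}$ and $\underline r(p)=\min\{p,\chi^{-1}(p/2)\}$. For $\delta,\Delta>0$, define

$$p_1=\tfrac12\alpha_W(\delta),\qquad p_2=\max\{p_1,\mu(\Delta)\},\qquad I_{\delta,\Delta}=[\tfrac12\underline r(p_1),\,4p_2].$$

**Theorem 1.** *Under Assumption 1, there is $\beta\in\mathcal{KL}$, depending only on the gains, with the following properties.*

*(i) Let $\delta,\Delta>0$ and $\bar d\ge\max_{r\in I_{\delta,\Delta}}d^*(r)$. There is $\gamma^*\in(0,1)$ such that, whenever $\gamma\in(\gamma^*,1]$, $B\ge B(\bar d)$ and $\sigma(x)\le\Delta$, all solutions generated by Algorithm 1 satisfy*

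$$\sigma(\phi(k,x))\le\max\{\beta(\sigma(x),k),\delta\},\qquad k\ge0.$$

*(ii) If $\gamma=1$, $\bar d\ge\sup_{r>0}d^*(r)$ and $B\ge B(\bar d)$, then $\sigma(\phi(k,x))\le\beta(\sigma(x),k)$ for all $x$ and $k$.* □

The proof is in Appendix A. For linear gains, all constants are explicit.

**Theorem 2.** *Under Assumption 2, let $\gamma\in(1-1/a,1]$ and*

$$\kappa=1-(1-\gamma)a,\qquad b=\frac{a-1}{\kappa},\qquad c=\frac{a+w-1}{\kappa}.$$

*Let $\bar d\ge N(b,c)$ and $B\ge B(\bar d)$. Put $\theta=n_b(1/c-1/t_{\bar d})>0$ and $q=(1+b\theta/c)^{-1}<1$. Then all solutions generated by Algorithm 1 satisfy*

$$\sigma(\phi(k,x))\le c\,q^{k/\bar d-1}\sigma(x),\qquad x\in\mathbb R^n,\ k\ge1.$$

*Proof.* Consider one call. Write $p=\Phi(x_0)$, $p^+=\Phi(x_m)$, $y_j=\kappa s_j$ and $r=T_{\bar d}$. Then

$$T_k=\sum_{j=1}^ky_j,\qquad D_k=\min\{by_k-T_{k-1},\ cy_k-r\}.$$

We show that $p^+\le qp$. If $r=0$, then $p^+=0$. Otherwise, write $D_m=-\epsilon r$. By minimality of $D_m$, for every $k$,

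$$y_k\ge(1-\epsilon)r/c,\qquad T_k-\epsilon r\ge(1+1/b)(T_{k-1}-\epsilon r).$$

Use the first inequality for $k\le n_b$ and the second for $k>n_b$. By (7),

$$1-\epsilon\ge\frac{t_{\bar d}}{n_b}\Big(\frac{n_b(1-\epsilon)}{c}-\epsilon\Big),$$

which means $\epsilon\ge\theta(1-\epsilon)$. Since $D_m\ge by_m-r$, we also have $p^+\le cy_m\le(c/b)(1-\epsilon)r$. Now (5) yields

$$p\ge p^++\epsilon r\ge(1+b\theta/c)\,p^+.$$

Let $0=k_0<k_1<\cdots$ be the call times. We have proved that

$$\Phi(\phi(k_i,x))\le q^i\kappa c\,\sigma(x). \tag{9}$$

For $k_i<k\le k_{i+1}$, (4) gives $\kappa\sigma(\phi(k,x))\le\Phi(\phi(k_i,x))$. The result follows because $i\ge k/\bar d-1$. ∎

Define

$$\Lambda=1+\ln(1+w/a).$$

For $a\ge2$, (8) and $\ln\frac a{a-1}\le\frac1{a-1}$ give $N(a-1,a+w-1)<a\Lambda+3$. With $\gamma=1$, the smallest budget allowed by Theorem 2 is therefore at most

$$M^{a\Lambda+4}=M^{a+4}(1+w/a)^{a\ln M}. \tag{10}$$

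**Remark 1.** Suppose $\alpha_W=\mathbb I$ and $\bar\alpha_V=a\mathbb I$, with $a>1$ and $\bar\alpha_W$ arbitrary. Then (6) gives $d^*(\mu(s))=N(a-1,\,a-1+\bar\alpha_W(s)/s)$. For example, if $\bar\alpha_W(s)=\sqrt s+s^2$ and $\delta\le1\le\Delta$, the budget required by Theorem 1(i) is polynomial in $\Delta$ and $1/\delta$. □

**Remark 2.** Under Assumption 2, a static feedback also stabilizes with a horizon logarithmic in $w$. Take an integer $L\ge(4a+1)\ln(2+w/a)$. In the spirit of the free-horizon scheme of [1], apply at every step the first input of a minimizer of

$$H(x)=\min_{1\le k\le L,\ \mathbf u}\Big\{\sum_{j<k}\big(\ell_{u_j}(x_j)-\tfrac12\sigma(x_j)\big)+2a\sigma(x_k)\Big\}.$$

We claim that $H\le2a\sigma$. Along a trajectory attaining $V_{1,\infty}(x)$, put $P_k=a\sigma(x)+\frac12\sum_{j<k}\sigma(x_j)$. By (2) and (3), $P_k\le(2a+w)\sigma(x)$. If $H(x)>2a\sigma(x)$, then $2a\sigma(x_k)>P_k$ for $1\le k\le L$. Hence $P_{L+1}>(1+\frac1{4a})^La\sigma(x)\ge(2a+w)\sigma(x)$, a contradiction.

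The applied input $u$ satisfies $H(f_u(x))\le H(x)-\ell_u(x)+\sigma(x)/2$. This follows from the claim if the minimizer has $k=1$, and from its tail otherwise. Thus $W+H$ decreases by at least $\sigma/2$ at each step. It lies between $\sigma/2$ and $(2a+w)\sigma$, by (3) and the claim, so global exponential stability follows. We claim neither an exact horizon nor near-optimality for this feedback. □

### D. Lower bounds

We first show that no sharper analysis of the closed loop in [3] could give (10).

**Proposition 3.** *Let $a,w>1$, and let $L$ be an integer with $1\le L<(w-1)\ln a$. There is a system satisfying Assumption 2 for which OPmin, with $\gamma=1$, $B=2M^L-1$ and only its first input applied, has an equilibrium with $\sigma=1$.*

*Proof.* Take $n=1$, $\sigma=|\cdot|$, $W=w\sigma$ and $z_j=(1-1/w)^j$. Then $az_L>1$. Define the transitions as follows.

- At $z_0$, input 1 stays at $z_0$ at cost 1. The other inputs lead to $z_1$ at no cost.
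- At $z_j$ with $1\le j<L$, all inputs lead to $z_{j+1}$ at no cost.
- At $z_L$, all inputs lead to 0 at cost $az_L$.
- Elsewhere, all inputs lead to 0 at no cost.

Inequality (3) holds in each case, and $V_{1,\infty}(z_j)\le az_L\le az_j$ for $j\le L$.

From $z_0$, exactly $M^L$ words have cost zero, including the empty word, and the longest have length $L$. Prefixing them with input 1 gives all words of cost one. Every other word costs more than one. OPmin expands precisely these $2M^L$ words, and the longest of them begin with input 1. The state thus remains at $z_0$. ∎

We now consider arbitrary controllers. They may know $\sigma$, $W$ and the gains, and may remember everything they have observed.

A controller has *horizon $d$* if, at each time, it observes the tree of states reachable in at most $d$ steps and all stage costs at those states. These data determine $J_{\gamma,d}$.

**Theorem 3.** *Fix normalized gains, $M\ge3$, $r>0$ and $d<d^*(r)$. For every deterministic controller with horizon $d$, there is a system on $\mathbb R^2$ satisfying Assumption 1 with these gains and $\sigma=|\cdot|$, and a closed-loop solution with $|x_k|\ge|x_0|=\mu^{-1}(r)$ for all $k$.* □

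A long horizon need not imply a large budget, since a controller could search selectively and reuse earlier work. We therefore also count model evaluations.

A controller has *budget $B$* if, at each time, it observes the state and evaluates $(f_u(z),\ell_u(z))_{u\in\mathcal U}$ at no more than $B+1$ adaptively chosen points $z$. These points may lie anywhere in the state space. Its decisions are measurable functions of its observations and of a random seed.

**Theorem 4.** *Let $M\ge2$, $a\ge81$, $w\ge0$ and $1\le B\le M^{(a-8\sqrt a)\Lambda}$. For every controller with budget $B$, there is a system on $\mathbb R^2$ satisfying Assumption 2 with $\sigma=|\cdot|$, and an initial state from which $|x_k|\to\infty$ almost surely.* □

The proofs are in Appendices B and C.

**Corollary 1.** *(i) Let $M\ge3$ and fix normalized gains. There is a deterministic controller with horizon $d$ that globally asymptotically stabilizes every system satisfying Assumption 1 if and only if $d\ge\sup_{r>0}d^*(r)$. Under Assumption 2, this condition reads*

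$$d\ge\lfloor a\rfloor\quad\text{and}\quad\lfloor a\rfloor\Big(\frac a{a-1}\Big)^{d-\lfloor a\rfloor}>a+w-1.$$

*(ii) Let $M\ge2$ and $a\ge81$. Let $B^*\ge1$ be the least budget with which some controller drives $\sigma$ to zero almost surely, for all initial states and all systems satisfying Assumption 2. Then*

$$(a-8\sqrt a)\Lambda<\log_MB^*\le a\Lambda+4.$$

*Proof.* For (i), combine Theorem 3 with Theorem 1(ii), minimizing $J_{1,d}$ directly in step 1, and use (7). For (ii), combine Theorem 4 with (10). ∎

For the semiglobal practical property, Theorem 3 shows that $d\ge d^*(r)$ is necessary for all $r\in(\mu(\delta),\mu(\Delta)]$ when $M\ge3$. Theorem 1(i) imposes the same inequality on $I_{\delta,\Delta}$. We have not optimized the endpoints of this interval.

### E. Near-optimality guarantees

Let $V^{\rm run}_\gamma(x)$ be the infinite-horizon discounted cost of any solution generated by Algorithm 1 from $x$.

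**Theorem 5.** *Under the conditions of Theorem 2,*

$$V_{\gamma,\infty}(x)\le V^{\rm run}_\gamma(x)\le V_{\gamma,\infty}(x)+\frac{\gamma ac}{1-q}\,\lambda^{\bar d-1}\sigma(x),$$

*where $\lambda=\dfrac{\gamma c}{c+1}=\dfrac{a+w-1}{a+w/\gamma}\le1-\dfrac1{a+w}$.*

*Proof.* The first inequality holds by definition. For the second, consider one call and put $Z_i=T_{\bar d}-T_i$. By (4), $Z_i\le c(Z_{i-1}-Z_i)$ for $i\ge1$. Hence

$$\kappa s_{\bar d}=Z_{\bar d-1}\le\Big(\frac c{c+1}\Big)^{\bar d-1}\Phi(x_0).$$

From $x_m$, one may follow the prediction up to $x_{\bar d}$ and then continue optimally. Since the predicted cost is at most $V_{\gamma,\infty}(x_0)$,

$$\sum_{j<m}\gamma^j\ell_{u_j}(x_j)+\gamma^mV_{\gamma,\infty}(x_m)-V_{\gamma,\infty}(x_0)\le\gamma^{\bar d}as_{\bar d}\le\frac{\gamma a}{\kappa}\lambda^{\bar d-1}\Phi(x_0).$$

Multiply this inequality for call $i$ by $\gamma^{k_i}\le1$ and sum over $i$. The value functions telescope and are non-negative, and (9) bounds the right-hand side. ∎

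As $q$ decreases with $\bar d$, the error vanishes at least at the exponential rate of [3, Theorem 3]. The bound applies as soon as $\bar d\ge N(b,c)$.

## V. Example

The switched cubic integrator of [3, Section V] has $M=3$, and the constants reported there are $a=14$ and $w=0$. For $\gamma=1$, the budget given in [3] is $(3^{73}-1)/2\approx3.4\cdot10^{34}$. With the same constants, Theorem 2 requires $\bar d=14$ and

$$B=(3^{15}-1)/2=7\,174\,453 .$$

Table I shows the effect of $w$. Its first row solves the condition $a(1-\frac1{a+w})^{d}<\frac1{a+w}$ from [3, Corollary 2]. Its second row solves $a(1-\frac1{a+w})^d<1$. In our notation, this is the condition of [11, Theorem 3] for $W=w\sigma$ with $w>1$, and of [11, Theorem 4] for $W=0$.

| | $w=0$ | $w=100$ | $w=1000$ |
|---|---:|---:|---:|
| Receding-horizon OPmin [3] | 72 | 838 | 9690 |
| Fixed-horizon predictive control [11] | 36 | 300 | 2675 |
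| Algorithm 1 | **14** | **43** | **72** |

*Table I. Sufficient horizons for $a=14$ and $\gamma=1$.*

By Corollary 1(i), no deterministic controller improves on the last row over the whole class when $M\ge3$. A particular system may need much less.

## VI. Conclusion

For linear gains, selecting how many inputs of OPmin to apply reduces the stabilizing budget from exponential to polynomial in the detectability gain, and preserves near-optimality. Without discounting, the resulting horizon for global stability is worst-case optimal among deterministic controllers when $M\ge3$. The logarithm of the budget is asymptotically optimal among all controllers as $a\to\infty$. We have not determined the exact horizon for two modes, nor whether a static feedback can attain it.

## Appendix

### A. Proof of Theorem 1

Item (ii) follows from (i) by letting $\delta\to0$ and $\Delta\to\infty$. We prove (i). Let $T_k^1$ and $D_k^1$ denote the quantities of Algorithm 1 computed with $\alpha_W$ in place of $\alpha_\gamma$.

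*Step 1: a margin of decrease.* For $0\le\varepsilon\le r$, define $\tau_0(r,\varepsilon)=0$ and

$$\tau_k(r,\varepsilon)=\tau_{k-1}(r,\varepsilon)+\alpha_W\big(\max\{\mu^{-1}(r-\varepsilon),\ \nu^{-1}([\tau_{k-1}(r,\varepsilon)-\varepsilon]_+)\}\big).$$

These functions are continuous and reduce to (6) at $\varepsilon=0$. For each $r_0>0$, we can therefore choose $\varepsilon_0(r_0)\in(0,r_0/2)$ such that

$$|r-r_0|<\varepsilon_0(r_0)\ \Longrightarrow\ \tau_{d^*(r_0)}(r,\varepsilon_0(r_0))>r.$$

Set $\varepsilon(r)=\sup\{\varepsilon_0(r_0):|r-r_0|<\varepsilon_0(r_0)\}$. By a finite covering, this function is bounded away from zero on compact subsets of $(0,\infty)$. We claim that

$$T^1_{\bar d}=r>0\ \text{ and }\ \bar d\ge\max_{[r/2,2r]}d^*\quad\Longrightarrow\quad\min_kD_k^1\le-\varepsilon(r). \tag{11}$$

Take any $r_0$ with $|r-r_0|<\varepsilon_0=\varepsilon_0(r_0)$. Then $r_0\in[r/2,2r]$, so $\bar d\ge d^*(r_0)$. If $D_k^1\ge-\varepsilon_0$ for all $k$, then $\mu(s_k)\ge r-\varepsilon_0$ and $\nu(s_k)\ge T^1_{k-1}-\varepsilon_0$. By induction, $T_k^1\ge\tau_k(r,\varepsilon_0)$. This gives $T^1_{\bar d}>r$, a contradiction, and (11) follows.

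Choose a continuous $\rho$, depending only on the gains, with $\rho(0)=0$ and

$$0<2\rho(p)\le\min\Big\{p/2,\ \inf_{r\in[\underline r(p),2p]}\varepsilon(r)\Big\},\qquad p>0.$$

This is possible because the right-hand side is locally bounded away from zero. Let

$$g(p)=\tfrac12\Big(p+\max_{0\le s\le p}(s-\rho(s))\Big).$$

Then $g\in\mathcal K_\infty$ and $p-\rho(p)\le g(p)<p$ for $p>0$.

*Step 2: decrease between calls.* Consider a call with $p=\Phi(x_0)\le p_2$ and $\gamma\ge1/2$. Summing (3) gives

$$\sum_{j=0}^{\bar d}\alpha_W(s_j)\le W(x_0)+\gamma^{-\bar d}\bar\alpha_V(s_0)\le p_2+2^{\bar d}\bar\alpha_V(\nu^{-1}(p_2)).$$

The $s_j$ are thus bounded independently of $\gamma$ and $B$. We can choose $\gamma^*\in[1/2,1)$ such that, for $\gamma>\gamma^*$, every such call satisfies

$$(1-\gamma)\sum_{j=1}^{\bar d}\bar\alpha_V(s_j)\le\bar e:=\min\Big\{\min_{[p_1,p_2]}\rho,\ \tfrac12\underline r(p_1)\Big\}.$$

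Note that $2\bar e\le p_1$ and $\chi(2\bar e)\le p_1/2$.

Put $r=T^1_{\bar d}$, $\hat p=\max\{p,p_1\}$ and $p^+=\Phi(x_m)$. Proposition 2 and $\Phi\le\mu\circ\sigma$ yield

$$r\le p+\bar e\le2\hat p,\qquad p^+\le\chi(r),\qquad p^+\le p+\min_kD_k^1+\bar e. \tag{12}$$

If $r\le\underline r(\hat p)$, then $p^+\le\hat p/2\le\hat p-\rho(\hat p)$. Otherwise $[r/2,2r]\subset I_{\delta,\Delta}$, and (11) gives $p^+\le\hat p-2\rho(\hat p)+\bar e\le\hat p-\rho(\hat p)$. In both cases,

$$p^+\le\max\{g(p),p_1\}. \tag{13}$$

In particular, $\Phi\le p_2$ at all calls when $\sigma(x)\le\Delta$.

*Step 3: decrease within a call.* This step makes $\beta$ independent of $\bar d$. Let $Z_i=T^1_{\bar d}-T^1_i$. By (4), $Z_i\le\mu(s_i)+\bar e$. If $i\ge1$ and $Z_i\ge2\bar e$, then

$$Z_{i-1}=Z_i+\alpha_W(s_i)\ge Z_i+\chi^{-1}(Z_i/2).$$

Let $\psi\in\mathcal K_\infty$ be the inverse of $s\mapsto s+\chi^{-1}(s/2)$, so that $\psi(s)<s$ for $s>0$. We have $Z_i\le\max\{\psi(Z_{i-1}),2\bar e\}$ and $Z_0\le\max\{2p,2\bar e\}$. Hence

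$$\alpha_W(s_j)\le Z_{j-1}\le\max\{\psi^{(j-1)}(2p),2\bar e\},\qquad1\le j\le\bar d. \tag{14}$$

*Step 4: construction of $\beta$.* Let $P=\mu(\sigma(x))$ and $k_i<k\le k_{i+1}$. If $\Phi\le p_1$ at one of the calls $0,\dots,i$, then (12) and (13) give $\alpha_W(\sigma(\phi(k,x)))\le2p_1$, that is, $\sigma(\phi(k,x))\le\delta$.

Otherwise, $\Phi$ decreases along these calls and is at most $g^{(j)}(P)$ at call $j\le i$. The call times split $[0,k]$ into $i+1$ intervals. Put $L=\lceil\sqrt k\rceil-1$. Since $L^2<k$, one of the following cases occurs.

- We have $i\ge L$. By (12), $\alpha_W(\sigma(\phi(k,x)))\le2g^{(L)}(P)$.
- The last interval is longer than $L$. By (14), $\alpha_W(\sigma(\phi(k,x)))\le\max\{\psi^{(L)}(2P),p_1\}$.
- An earlier interval is longer than $L$. At its end $\Phi>p_1>\chi(2\bar e)$, so (14) gives $\Phi\le\chi(\psi^{(L)}(2P))$ there. By (12), $\alpha_W(\sigma(\phi(k,x)))\le2\chi(\psi^{(L)}(2P))$.

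Thus, for $k\ge1$, $\sigma(\phi(k,x))$ is at most the larger of $\delta$ and

$$\alpha_W^{-1}\Big(\max\big\{2g^{(L)}(P),\ \psi^{(L)}(2P),\ 2\chi(\psi^{(L)}(2P))\big\}\Big).$$

This expression is of class $\mathcal K_\infty$ in $\sigma(x)$, is non-increasing in $k$ with limit zero, and depends only on the gains. Any $\beta\in\mathcal{KL}$ that dominates it and satisfies $\beta(s,0)\ge s$ proves (i). ∎

### B. Proof of Theorem 3

Write $\tau_k=\tau_k(r)$, so that $\tau_d\le r$. For $1\le k\le d+1$, define

$$s_k=\max\{\mu^{-1}(r),\nu^{-1}(\tau_{k-1})\},\qquad W_k=r-\nu(s_k).$$

We have $\mu(s_k)\ge r$, $\nu(s_k)=\max\{\nu(s_1),\tau_{k-1}\}\le r$ and $\tau_k-\tau_{k-1}=\alpha_W(s_k)$. Consequently,

$$0\le W_k\le\bar\alpha_W(s_k),\qquad 0\le W_k-W_{k+1}\le\alpha_W(s_k)\ \ (k\le d),\qquad \tau_d+W_{d+1}\le r. \tag{15}$$

The continuous function $W(x)=\min\{\bar\alpha_W(|x|),[r-\nu(|x|)]_+\}$ satisfies its bound in (2), and equals $W_k$ when $|x|=s_k$.

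*The system.* Give each word $v$ a phase $\pi(v)\in\{1,\dots,d+1\}$. The empty word has phase 1. Set $\pi(vu)=\pi(v)+1$ if $u=3$ and $\pi(v)\le d$, and $\pi(vu)=1$ otherwise. Choose distinct unit vectors $e_v\in\mathbb R^2$ and let $z_v=s_{\pi(v)}e_v$.

Given $\xi_0,\xi_1,\ldots\in\{1,2\}$, call a word $u_0\cdots u_{j+d}$ *winning* if $u_j=\xi_j$ and the following $d$ inputs equal 3. Let $f_u(z_v)=0$ if $vu$ is winning, and $f_u(z_v)=z_{vu}$ otherwise. In both cases, set

$$\ell_u(z_v)=\alpha_W(s_{\pi(v)})+W_{\pi(vu)}-W_{\pi(v)}.$$

At all other states, set $f_u(x)=0$ and $\ell_u(x)=\alpha_W(|x|)$.

*Verification of Assumption 1.* The costs are non-negative by (15), and (3) holds by construction. Let $v$ have length $j$ and phase $k$. From $z_v$, the input $\xi_j$ followed by $d$ inputs equal to 3 reaches the origin. By telescoping and (15), its cost is

$$\alpha_W(s_k)+\tau_d+W_{d+1}-W_k\le\alpha_W(s_k)+\nu(s_k)=\bar\alpha_V(s_k).$$

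At the other states, the optimal cost is $\alpha_W(|x|)\le\bar\alpha_V(|x|)$. Thus (2) holds for every choice of $(\xi_j)$.

*Choice of $(\xi_j)$.* Start at the state of the empty word. Up to time $j$, the controller sees only states reached by words of length at most $j+d$, and the costs at those states. These data depend only on $\xi_0,\dots,\xi_{j-1}$, and hence so does $u_j$. We may therefore choose $\xi_j\in\{1,2\}\setminus\{u_j\}$ recursively. The applied word is never winning, so $|x_j|\ge s_1=\mu^{-1}(r)$ for all $j$. ∎

### C. Proof of Theorem 4

We modify the preceding system in three ways. Each phase lasts several steps, which creates many indistinguishable paths. Each return to the first phase enlarges the state. Finally, a winning word only shrinks the state by a fixed factor.

*Step 1: the system.* Let

$$h=\lceil\sqrt a\rceil,\qquad b=a/h-2\ge6,\qquad c=b+w/h,\qquad d=N(b,c)-1\ge1.$$

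Take $\tau_k,s_k,W_k$ from Appendix B for $\alpha_W=\mathbb I$, $\nu=b\mathbb I$, $\mu=c\mathbb I$ and $r=1$. Thus (15) holds, $s_k\ge1/c$ and $W_k=1-bs_k$. Set

$$W_{d+2}=W_{d+1},\qquad g=1+\frac1{2c},\qquad\eta=\frac1{7cg}.$$

Give each word a position $(k,i)$, with $1\le k\le d+1$ and $0\le i<h$. The empty word is at $(1,0)$. Appending $u$ changes the position to

- $(k,i+1)$ if $i<h-1$;
- $(k+1,0)$ if $i=h-1$, $k\le d$ and $u\ne1$;
- $(1,0)$ otherwise, which we call a *restart*.

A *candidate* is a word of length $hd-1$ leading from $(1,0)$ to $(d,h-1)$. There are $K=M^{(h-1)d}(M-1)^{d-1}$ candidates. To each word $v$ at $(1,0)$, assign a candidate $\xi(v)$, called its *secret*. The winning words are now the words $v\xi(v)$.

Choose pairwise disjoint closed arcs of the unit circle, one for each position. Choose distinct vectors $e_v$, each in the arc of the position of $v$. For $v$ at $(k,i)$ and a scale $r>0$, put

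$$z(v,r)=\frac{rs_k}{h}e_v,\qquad W(z(v,r))=r\Big(W_k-\frac ih(W_k-W_{k+1})\Big).$$

The ratio $W(z)/|z|$ depends only on the position, and lies in $[0,w]$ by (15). Interpolating it between the arcs extends $W$ continuously to $\mathbb R^2$, with $0\le W(x)\le w|x|$.

Let $f_u(z(v,r))=z(vu,r')$. Here $r'=gr$ at a restart, $r'=\eta r$ if $v$ is winning and $u\ne1$, and $r'=r$ otherwise. For $z=z(v,r)$, set

$$\ell_u(z)=|z|+W\big(z(vu,\max\{r,r'\})\big)-W(z).$$

At all other states, set $f_u(x)=0$ and $\ell_u(x)=|x|$.

*Step 2: verification of Assumption 2.* The costs are non-negative by (15), and (3) holds by construction. It remains to bound the optimal cost at $z=z(v,r)$, with $v$ at $(k,i)$.

Apply input 1 until a restart occurs, then the secret of the resulting word, then input 2. This cycle ends at position $(d+1,0)$ with scale $\eta gr=r/(7c)$. By (15), $W(z)\ge r(W_k-is_k/h)$. The cost of the cycle telescopes to

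$$rs_k\Big(1-\frac ih\Big)+gr(\tau_d+W_{d+1})-W(z)\le r(s_k+g-W_k)=r\Big((b+1)s_k+\frac1{2c}\Big).$$

Repeat the cycle indefinitely. Since $s_{d+1}\le1/b$, the later cycles cost at most $\sum_{j\ge1}3r(7c)^{-j}\le r/(2c)$ in total. Therefore

$$V_{1,\infty}(z)\le r\big((b+1)s_k+1/c\big)\le(b+2)rs_k=a|z|.$$

Assumption 2 thus holds for every assignment of secrets.

*Step 3: rate of discovery.* Draw the secrets independently and uniformly. We count each actual transition as one more evaluation, which gives at most $B+2$ evaluations per step.

An evaluation depends on the secrets only at a point $z(vy,r)$, where $v$ is at $(1,0)$ and $y$ is a candidate. It then reveals only whether $y=\xi(v)$. Call it a *test* of this secret, and call the first positive test a *discovery*. A test is *early* if fewer than $K/2$ tests of the same secret precede it.

Given the seed and all previous answers, an undiscovered secret is uniform over its untested candidates. An early test is therefore a discovery with conditional probability at most $2/K$. By the strong law for bounded martingale differences, the first $j$ evaluations contain at most $2j/K+o(j)$ early discoveries, almost surely.

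Every other discovery is preceded by at least $K/2$ tests of its own secret, so there are at most $2j/K$ of those. The total is at most $4j/K+o(j)$.

*Step 4: divergence.* Start at the empty word with scale 1, and let $r_k$ be the scale at time $k$. A restart occurs at least once in every $h(d+1)$ steps. Each multiplication of the scale by $\eta$ uses a different discovered secret. Since $\ln g\ge1/(3c)$ and $\ln(1/\eta)\le\ln(11c)$, almost surely

$$\liminf_{k\to\infty}\frac{\ln r_k}{k}\ge\frac1{3ch(d+1)}-\frac{4(B+2)}K\ln(11c).$$

The right-hand side is positive if

$$(B+2)\cdot12\,c\,h(d+1)\ln(11c)<K. \tag{16}$$

We check (16). By (8) and $c/b\ge1+w/a$, we have $d>(b-1)\Lambda$. Hence

$$\log_MK\ge(h-1)(a/h-3)\Lambda\ge(a-4\sqrt a)\Lambda.$$

Since $d\le t_d\le c$, both $c$ and $h(d+1)$ are at most $a+w$. Moreover, $\ln(a+w)\le\Lambda\ln a\le\Lambda\sqrt a/2$ for $a\ge81$. Thus

$$12\,c\,h(d+1)\ln(11c)\le(a+w)^4\le M^{3\sqrt a\Lambda}.$$

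Finally, $B+2\le3B<M^{(a-7\sqrt a)\Lambda}$. These three estimates prove (16).

As $|x_k|\ge r_k/(ch)$, the state diverges almost surely with respect to the secrets and the seed. By Fubini's theorem, there is a fixed assignment of secrets for which it diverges for almost every seed. ∎

## References

[1] M. Alamir. A new contraction-based NMPC formulation without stability-related terminal constraints. arXiv:1602.00547, 2016.

[2] A. Fürnsinn, C. Ebenbauer, and B. Gharesifard. Flexible-step model predictive control based on generalized Lyapunov functions. arXiv:2211.02780, 2022.

[3] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees. In *IEEE Conference on Decision and Control*, 2019. arXiv:1908.01404.

[4] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Finite-horizon discounted optimal control: stability and performance. *IEEE Transactions on Automatic Control*, 66(2):550–565, 2021.

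[5] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Stable near-optimal control of nonlinear switched discrete-time systems: an optimistic planning-based approach. *IEEE Transactions on Automatic Control*, 67(5):2298–2313, 2022.

[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz. Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229, 2026.

[7] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5):546–558, 2005.

[8] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM Journal on Control and Optimization*, 48(8):4938–4962, 2010.

[9] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. In *European Workshop on Reinforcement Learning*, pages 151–164, 2008.

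[10] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[11] J. Köhler, M. N. Zeilinger, and L. Grüne. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. *IEEE Transactions on Automatic Control*, 68(10):6114–6129, 2023.

[12] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.

[13] J. Pannek and K. Worthmann. Stability and performance guarantees for MPC algorithms without terminal constraints. arXiv:1109.6153, 2011.
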